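# Penalized Least Squares Cannot Select Multilevel or Interacting Features Without Class-Balance Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

The lasso shrinks the coefficient of a binary feature by an amount that depends on its class balance $q$. For orthogonal binary features and noiseless data, Larsson and Wallin (2025) removed this dependence by rescaling. We determine how far such a correction can be taken.

For least squares with nonsingular designs, we allow any penalty, convex or not, that depends on the design but not on the response. We ask for a fit that is free of class balance, sets small effects to zero, and can reach every direction. It exists if and only if one fixed recoding makes the features orthogonal at every class balance. This excludes features with three or more levels, interactions in a fixed coding, and binary features with a fixed nonzero correlation. For rules with a threshold and a limiting slope, we bound the bias from below by a commutator of Gram matrices, with a dimension-free constant. For $K\ge3$ levels, unrestricted class balance, threshold $\tau$, and slope one, the least possible bias lies between $\tau(K-2)/(K-1)$ and $\tau$.

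Two further limits apply to a single binary feature. Under Gaussian noise, matching the expected lasso estimate of a balanced feature uniformly to within a fixed $\epsilon<\tau$ forces the worst-case variance of any estimator to be exponential in $1/(q(1-q))$. We identify the exact exponent. Among canonical generalized linear models with unrestricted natural parameter and convex penalties minimized only at zero, only the Gaussian and Poisson models admit a nonzero fit that is free of class balance.

## 1 Introduction

Regularized regression estimates coefficients by solving

$$
\operatorname*{minimize}_{b_0\in\mathbb R,\;b\in\mathbb R^p}\ \frac1{2n}\|y-b_0-Xb\|_2^2+h(b). \tag{1}
$$

If a feature is binary, the curvature of the loss in its coefficient is $q(1-q)$, where $q$ is the proportion of ones. A fixed penalty therefore acts more strongly on rare features than on balanced ones.

Larsson and Wallin (2025) studied this *class-balance bias*. For orthogonal binary features and noiseless data, they showed that it disappears under variance scaling for the lasso, standard-deviation scaling for ridge regression, and variance weights for the elastic net. They proposed a corresponding scaling for interactions and reported that their findings appear to extend to correlated features. They left categorical features and generalized linear models open.

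The difficulty already appears for a feature with three levels. Let $b_a$ be the fitted value at level $a$, and let $\bar b$ be the mean under the class proportions $q_a$. The penalty $\frac12\sum_aq_a|b_a-\bar b|$ reduces to variance scaling for two levels. With three levels, its estimates depend strongly on the proportions (Table 1). We will show that changing the penalty cannot eliminate this dependence as long as the fit selects.

*Table 1: Exact estimates for noiseless data with level means $(0,1,2)$. Both true contrasts equal one.*

| Class proportions | $\hat b_2-\hat b_1$ | $\hat b_3-\hat b_2$ |
|---|---|---|
| $(1/3,\,1/3,\,1/3)$ | 0.5 | 0.5 |
| $(0.72,\,0.20,\,0.08)$ | 0.1 | 0.9 |
| $(0.08,\,0.20,\,0.72)$ | 0.9 | 0.1 |

Independence from the feature distribution is what Buja et al. (2019) call well-specification. They observe that ridge regression has this property when its penalty matrix is proportional to the Gram matrix, but that estimator never selects. Lower bounds that hold for all coordinatewise penalties concern prediction error on specially constructed designs (Zhang et al., 2017). Larsson (2026) compares two scalings under stochastic gradient descent. We know of no earlier lower bound on class-balance bias that covers all penalties.

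We make four contributions.

1. For any family of nonsingular designs, we find the largest subspace in which a response-independent penalty can select without class-balance bias (Sections 3.1 and 3.2).
2. For rules with a threshold and a limiting slope, we prove a dimension-free lower bound on the bias. For a categorical feature, we determine the optimal bias up to absolute constants at every degree of imbalance, and up to a factor $(K-2)/(K-1)$ when imbalance is unrestricted (Sections 3.3 and 3.4).
3. For an orthogonal binary feature with Gaussian noise, we find the exact exponential rate of the variance needed to reduce the bias in expectation (Section 4).
4. For one binary feature and convex shrinkage penalties, we classify the canonical generalized linear models with unrestricted natural parameter in which the bias can be removed (Section 5).

All proofs are in Appendix A.

## 2 Class-Balance Bias

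Let $\Sigma$ be the uncorrected sample covariance matrix of the features, which we call the Gram matrix. We assume throughout that it is positive definite. Let $z$ be the least-squares estimate, which equals the true coefficient vector when there is no noise. After eliminating the intercept, the loss in (1) equals $\frac12(b-z)^\top\Sigma(b-z)$ up to a constant.

**Definition 1 (Rules and bias).** A *rule* for $\Sigma$ is a map $T_\Sigma:\mathbb R^p\to\mathbb R^p$ such that

$$
T_\Sigma(z)\in\operatorname*{arg\,min}_b\Big\{\tfrac12(b-z)^\top\Sigma(b-z)+h_\Sigma(b)\Big\}\quad\text{for all }z,
$$

for some $h_\Sigma:\mathbb R^p\to(-\infty,\infty]$ that is not identically infinite. Given a norm and a rule for each member of a family $\mathcal S$ of Gram matrices, the *class-balance bias* is

$$
\Delta=\sup_{\Sigma,\Sigma'\in\mathcal S}\ \sup_z\ \|T_\Sigma(z)-T_{\Sigma'}(z)\|.
$$

If $\Delta=0$, the common map $T$ is *balance-free*.

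We think of $\mathcal S$ as the Gram matrices obtained by varying the class balances. Since $h_\Sigma$ may depend on the design in any way, the definition covers every normalization and penalty weighting computed from the features.

**Definition 2 (Selection).** A rule has *threshold* $\tau>0$ if $T(z)=0$ whenever $\|z\|<\tau$. It *selects* if it has some threshold. It has *slope* $c\in(0,1]$ if $T(z)=cz+o(\|z\|)$ as $\|z\|\to\infty$.

Every Lipschitz or bounded penalty has slope one. This includes all norms, SCAD, MCP, and best subset selection. Adding $\lambda b^\top\Sigma b/2$ changes the slope to $1/(1+\lambda)$. We write $\operatorname{S}_\tau(x)=\operatorname{sign}(x)(|x|-\tau)_+$ for soft-thresholding.

Our starting point is a characterization due to Gribonval and Nikolova (2020), extending Moreau (1965). They used it to show that certain overlapping-group shrinkage operators do not come from any penalty.

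**Lemma 2.1.** A map $T$ is a rule for $\Sigma$ if and only if there is a finite convex function $\phi$ with $\Sigma T(z)\in\partial\phi(z)$ for all $z$.

We call $\phi$ the potential of the rule. By the lemma, a rule remains a rule if $T$ or $\Sigma$ is multiplied by a positive constant.

## 3 Penalized Least Squares

### 3.1 When the Bias Can Be Removed

Call $w\ne0$ *decoupled* if the vectors $\Sigma w$, $\Sigma\in\mathcal S$, are all parallel. Let $W$ be the span of the decoupled vectors. For example, a coordinate vector is decoupled if its feature is uncorrelated with all the others throughout $\mathcal S$.

**Theorem 3.1.** Let $\mathcal S$ be any nonempty family of Gram matrices.

(a) If $T$ is balance-free, then $a^\top T(z)$ is affine in $z$ for every $a\perp W$. If $T$ also selects, then $T(z)\in W$ for every $z$.

(b) There is a balance-free rule with convex penalties that selects and has range $W$.

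(c) $W=\mathbb R^p$ if and only if there is an invertible $U$ such that $U^\top\Sigma U$ is diagonal for all $\Sigma\in\mathcal S$.

The rule in (b) is the variance-scaled lasso in a suitable basis of $W$. Up to a fixed recoding, that method therefore reaches every direction that any balance-free selecting rule can reach.

Two Gram matrices can always be diagonalized together, so the obstruction needs at least three. The case of two corresponds to the equation $\nabla f=M\nabla g$ studied by Jodeit and Olver (1990). The algebraic step in our proof is the argument that the center of a cubic form is commutative (Harrison, 1975).

### 3.2 Interactions and Correlated Features

For categorical features, we identify a coefficient vector with the function it defines on the cells of the design, modulo constants. The Gram matrix is then the bilinear form $\operatorname{Cov}_q$, where $q$ gives the cell proportions.

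**Corollary 3.2.** Let the marginal class proportions range over any nonempty open set.

(a) For independent categorical features and a hierarchical model containing all main effects, $W$ is spanned by the main effects of those features that are binary and take part in no interaction.

(b) For binary features with main effects only and a fixed positive definite correlation matrix, $W$ is spanned by the coordinates of those features that are uncorrelated with all the others.

In these models, a balance-free rule that selects must always discard every multilevel, interacting, or correlated feature, however strong its effect.

Part (a) is consistent with the product scaling that Larsson and Wallin propose for interactions. They center the features before multiplying them, so their coding changes with $q$. The fixed regression function $x_1x_2$, for instance, has main effects $q_2$ and $q_1$ in that coding. The corollary concerns the fitted function when the true function is held fixed.

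### 3.3 A Lower Bound on the Bias

We next bound how small the bias can be when it cannot vanish. A linear recoding takes any three Gram matrices to $I$, $A$, and $B$. The Euclidean norm is then the standard deviation of the fitted values in the first design. Matrix norms below are operator norms.

**Theorem 3.3.** Let $T,T_A,T_B$ be rules for $I,A,B$, where $A,B\ne I$. Suppose that $T$ has threshold $\tau$ and slope $c$ in the Euclidean norm. Then, in that norm and in any dimension,

$$
\Delta\ \ge\ \frac{c\tau}{660}\cdot\frac{\|AB-BA\|}{\max\{\|A\|\,\|B-I\|,\ \|B\|\,\|A-I\|\}}.
$$

To assess sharpness, suppose that $\|A-I\|,\|B-I\|\le\eta\le1/2$. A standardized group lasso with a ridge term gives

$$
T_\Sigma(z)=c\Big(1-\tau/\sqrt{z^\top\Sigma z}\Big)_+z.
$$

Since $|(1+x)^{-1/2}-1|\le|x|$ for $|x|\le1/2$, these rules have $\Delta\le2c\tau\eta$. The theorem is thus optimal up to a constant whenever the commutator is of order $\eta^2$.

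### 3.4 Categorical Features

For a feature with $K$ levels, we use the norm

$$
\operatorname{osc}(f)=\max_af_a-\min_af_a,
$$

which is the largest contrast between two levels. For a binary feature, this is the absolute value of its coefficient.

For $1<R\le\infty$, let $q$ range over the positive probability vectors with $\max_aq_a/\min_aq_a\le R$. Let $\Delta^*(K,R)$ be the infimum of the bias over families of rules $T_q$ that all have threshold $\tau$ and slope $c$. The weighted elastic net of Larsson and Wallin shows that $\Delta^*(2,R)=0$.

**Theorem 3.4.** Let $K\ge3$.

(a) For unrestricted class balance,

$$
\frac{K-2}{K-1}\,c\tau\ \le\ \Delta^*(K,\infty)\ \le\ c\tau.
$$

Among rules that also satisfy $\operatorname{osc}(T_q(f)-cf)\le c\tau$ for all $f$, the least bias is exactly $c\tau$.

(b) Both statements in (a) hold with $K=2^d$ for the saturated model on $d\ge2$ independent binary features with unrestricted class balances.

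(c) For every finite $R>1$,

$$
10^{-4}(1-1/R)\,c\tau\ \le\ \Delta^*(K,R)\ \le\ 2(1-1/R)\,c\tau.
$$

For $c=1$, the extra condition in (a) says that no contrast is changed by more than the threshold, as in soft and hard thresholding. In this class, adding a third level raises the least bias from zero to the entire threshold.

The upper bound in (a) comes from the convex penalty

$$
h_q(b)=\frac\tau2\,\mathbb E_q|b-\mathbb E_qb|+\frac{1-c}{2c}\operatorname{Var}_q(b), \tag{2}
$$

which is used in Table 1 with $c=\tau=1$. The upper bound in (c) comes from

$$
T_q(f)_a=c\sum_{k=1}^Kq_k\operatorname{S}_\tau(f_a-f_k). \tag{3}
$$

This rule reconciles pairwise contrasts by averaging, a device used for rank estimates by Lehmann (1963) and Spjøtvoll (1968).

## 4 Noise

One can escape the preceding results by thresholding the least-squares estimate after fitting. We now show that noise creates an obstruction for every estimator, even in the orthogonal binary case.

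Let the features be centered and orthogonal, and let the errors be independent $\operatorname{Normal}(0,\sigma^2)$ with $\sigma$ known. Consider a binary feature with coefficient $\beta$, holding the other coefficients fixed. Its least-squares estimate is sufficient for $\beta$ and satisfies

$$
Z\sim\operatorname{Normal}(\beta,v),\qquad v=\frac{\sigma^2}{nq(1-q)}.
$$

Let $g(\beta)$ be the expectation of the elastic net estimate $c\operatorname{S}_\tau(Z)$ at $q=1/2$. Define

$$
V(q,\epsilon)=\inf\Big\{\sup_\beta\operatorname{Var}_\beta\hat\beta\ :\ \sup_\beta|\mathbb E_\beta\hat\beta-g(\beta)|\le\epsilon\Big\},
$$

where $\hat\beta$ ranges over all estimators at class balance $q$.

The function $r(\beta)=c\beta-g(\beta)$ is odd and $c$-Lipschitz, and its supremum is $c\tau$. Hence the ridge estimator $cZ$ attains $\epsilon=c\tau$ with variance $c^2v$.

Let $\mathcal B_\omega$ be the set of entire functions of exponential type at most $\omega$ that are real and bounded on $\mathbb R$. Put

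$$
\mathcal E(\omega)=\inf_{u\in\mathcal B_\omega}\|r-u\|_\infty,\qquad \omega_\epsilon=\inf\{\omega>0:\mathcal E(\omega)\le\epsilon\}.
$$

**Theorem 4.1.** Fix $\sigma^2/n$, $\tau$, $c$, and $0<\epsilon<c\tau$, and let $q\to1^-$.

(a) We have $0<\omega_\epsilon\le\pi c/(2\epsilon)$ and

$$
\log V(q,\epsilon)=(1+o(1))\,\frac{\omega_\epsilon^2\,\sigma^2}{nq(1-q)}.
$$

(b) Restrict both suprema in $V$ to $|\beta|\le M$, with $M>0$ fixed. Let $k$ be the least degree of a polynomial within $\epsilon$ of $g$ on $[-M,M]$. If $k\ge1$, then $V(q,\epsilon)\asymp(q(1-q))^{-k}$. Moreover, $k\to\infty$ as $\epsilon\to0$.

The variance-scaled lasso has variance at most $v$. By (a), no estimator with variance of that order, or of any polynomial order, improves asymptotically on the discrepancy $c\tau$ of ridge regression. If $\tau$, $\epsilon$, $M$, and $\sqrt V$ are measured in units of $\sigma/\sqrt n$, the problem does not depend on $n$. The limit can therefore be taken along actual designs with $n\to\infty$.

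Doss and Sethuraman (1989) showed that reducing bias can force variance to diverge, and Derumigny and Schmidt-Hieber (2023) give general trade-off inequalities. Our upper bound estimates a smooth approximation without bias, following Lepski et al. (1999) and Cai and Low (2011).

## 5 Generalized Linear Models

Let $\psi$ be the cumulant function of a nondegenerate natural exponential family, and assume that it is finite on $\mathbb R$. Consider one binary feature whose classes have response means $\mu_0,\mu_1\in\psi'(\mathbb R)$. Let $T_q(\mu_0,\mu_1)$ be the $b$-component of the minimizer over $(a,b)$ of

$$
(1-q)\{\psi(a)-a\mu_0\}+q\{\psi(a+b)-(a+b)\mu_1\}+h_q(b).
$$

Here $h_q:\mathbb R\to\mathbb R$ is convex, does not depend on the response, and has its only minimum at zero.

**Theorem 5.1.** Let $q$ range over a nonempty open interval. There are such penalties for which $T_q$ is independent of $q$ and not identically zero if and only if the family is Gaussian or Poisson, up to an affine change of the response.

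In the Poisson case, for any $\lambda>0$, one may take

$$
h_q'(b)=\lambda q(1-q)\operatorname{sign}(b)\,\frac{\max(1,e^b)}{1-q+qe^b},\qquad b\ne0. \tag{4}
$$

The fitted rate ratio $e^{T_q}$ is then one if $|\mu_1-\mu_0|\le\lambda$. Otherwise, it is the ratio obtained after adding $\lambda$ to the smaller of the two means.

In logistic regression, then, no normalization makes even ridge regression balance-free. The identity and log links are also the exceptional ones in the omitted-covariate problem of Gail et al. (1984).

## 6 Discussion

For least squares with a response-independent penalty, balance-free selection in all directions is possible exactly when the features are orthogonal after a fixed recoding. For a categorical feature with unrestricted class balance, the unavoidable bias is of the same order as the threshold. Comparisons between penalized contrasts should therefore take the class sizes into account, whichever normalization is used.

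Our results concern dependence on class balance, and they do not rank estimators by prediction error. Section 3 assumes nonsingular designs and does not cover penalties chosen from the response, as in cross-validation or the adaptive lasso. Section 4 does cover such estimators.

We have not optimized the constants in Theorems 3.3 and 3.4(c). Without the extra condition in Theorem 3.4(a), the exact value of $\Delta^*(K,\infty)$ at fixed $K$ remains open.

## A Proofs

### A.1 Proof of Lemma 2.1

Given a rule with penalty $h$, put

$$
\phi(z)=\sup_b\{z^\top\Sigma b-\tfrac12b^\top\Sigma b-h(b)\}.
$$

This is a supremum of affine functions, attained at $b=T(z)$. It is therefore finite and convex, with subgradient $\Sigma T(z)$ at $z$.

Conversely, given $\phi$, take $h(b)=\phi^*(\Sigma b)-\frac12b^\top\Sigma b$, where $\phi^*$ is the convex conjugate. Up to a constant, the objective is $\phi^*(\Sigma b)-z^\top\Sigma b$. It is minimal exactly when $\Sigma b\in\partial\phi(z)$. ∎

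### A.2 Proof of Theorem 3.1

A recoding $b=Ub'$ replaces $\Sigma$, $T$, and $W$ by $U^\top\Sigma U$, $U^{-1}T(U\,\cdot)$, and $U^{-1}W$. The statements are invariant under this change, so we may assume that $I\in\mathcal S$.

The decoupled vectors are then the common eigenvectors of $\mathcal S$. Distinct joint eigenspaces are orthogonal. Hence $W$ has an orthonormal basis $w_1,\dots,w_m$ with $\Sigma w_j=\nu_j(\Sigma)w_j$. This proves the forward implication in (c). The converse holds because coordinate vectors are decoupled for diagonal matrices.

For (b), take $h_\Sigma(b)=\tau\sum_j\nu_j(\Sigma)|w_j^\top b|$ on $W$ and $h_\Sigma=\infty$ elsewhere. The objective separates, and its minimizer is $\sum_j\operatorname{S}_\tau(w_j^\top z)w_j$ for every $\Sigma$.

For (a), let $\phi$ be the potential of $T$ for $I$. Let $\phi_\rho$ be its convolution with a smooth probability density supported in the ball of radius $\rho$. By Lemma 2.1, $\Sigma\nabla\phi_\rho$ is a gradient for each $\Sigma\in\mathcal S$, so $\Sigma\nabla^2\phi_\rho$ is symmetric.

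Fix a point and let $C$ be the third derivative of $\phi_\rho$ there. Differentiating the symmetry relation shows that any matrix in $\mathcal S$ can be moved between the arguments of $C$. For $A,B\in\mathcal S$, this gives

$$
\begin{aligned}
C(ABx,y,w)&=C(Bx,Ay,w)=C(x,Ay,Bw)\\
&=C(Ax,y,Bw)=C(BAx,y,w).
\end{aligned} \tag{5}
$$

The subspace $N=\{x:C(x,\cdot,\cdot)=0\}$ is thus invariant under $\mathcal S$ and contains the range of every commutator $AB-BA$. Its orthogonal complement is also invariant, so every commutator maps $N^\perp$ into $N\cap N^\perp=\{0\}$. The matrices therefore commute on $N^\perp$, which is then spanned by common eigenvectors. Hence $W^\perp\subseteq N$.

For $a\in W^\perp$, it follows that $\partial_a\phi_\rho$ has zero Hessian everywhere and is affine. As $\rho\to0$, these functions converge locally in $L^1$, and so locally uniformly to an affine function $\ell$. Passing to the limit gives

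$$
\phi(z+ta)-\phi(z)=\int_0^t\ell(z+sa)\,ds\quad\text{for all }z,t.
$$

Since $T(z)\in\partial\phi(z)$, we obtain $a^\top T(z)=\ell(z)$ for every $z$. If $T$ vanishes near zero, then $\ell=0$. ∎

### A.3 Proof of Corollary 3.2

**(a)** Let $w$ be decoupled, so that $\operatorname{Cov}_q(w,\cdot)$ is always a multiple of one functional $\ell$. For $f\in\ker\ell$, the quantity $\operatorname{Cov}_q(w,f)$ is a polynomial in the marginals that vanishes on an open set. It therefore vanishes for all product distributions, including degenerate ones.

An *edge* $e$ is a pair of cells that differ in one feature. Let $d_e(f)$ be the difference of $f$ across it. The uniform distribution on $e$ is a product distribution, under which the covariance is $d_e(w)d_e(f)/4$. Thus all edges with $d_e(w)\ne0$ have functionals $d_e$ proportional to $\ell$ on the model.

The model contains all main effects, so these edges must switch the same feature $j$ between the same two levels. Hence $w$ depends only on feature $j$. A nonconstant function on three or more levels separates at least two pairs, so this feature is binary. Then $d_e(w)\ne0$ for every edge that switches it.

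If $j$ interacted with a feature $k$, the model would contain $x_j\mathbf 1\{x_k=a\}$. This function changes across some of those edges but not across others, which contradicts proportionality.

Conversely, if $x_j$ is binary and in no interaction, then $\operatorname{Cov}_q(x_j,f)$ equals $q_j(1-q_j)$ times the coefficient of $x_j$ in $f$. So $x_j$ is decoupled.

**(b)** Write $\Sigma=D\Omega D$, where $\Omega$ is the correlation matrix. The diagonal matrix $D$ of standard deviations ranges over a set with nonempty interior. If $D\Omega Dw$ stays on one line through the origin, the polynomial argument shows that it does so for every diagonal $D$.

Taking $D=e_je_j^\top$ for each $j$ shows that $w$ has only one nonzero coordinate $j$ and that the line is $\mathbb Re_j$. Taking $D=I$ gives $\Omega e_j=e_j$. The converse is immediate. ∎

### A.4 Proof of Theorem 3.3

We write $|\cdot|$ for the Euclidean norm. The following lemma is what makes the constant independent of dimension.

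**Lemma A.1.** Let $Q$ be symmetric with $\|Q\|\le1$. If smooth functions $F,G$ and a vector field $E$ satisfy $\nabla F=Q\nabla G+E$, then

$$
|F(z)-F(0)|\le6\sup|G|+6|z|\sup|E|.
$$

*Proof.* Choose a smooth $\gamma$ that equals zero on $(-\infty,0]$ and one on $[1,\infty)$, with $0\le\gamma'\le2$. Using the spectral decomposition of $Q$, define

$$
\Gamma(s,u)=\gamma(uI+sQ)z,\qquad 0\le s\le1,\quad -1\le u\le2.
$$

Then $\Gamma(s,-1)=0$, $\Gamma(s,2)=z$, $\partial_s\Gamma=Q\,\partial_u\Gamma$, and $|\partial_u\Gamma|\le2|z|$. Consequently,

$$
\partial_u[F(\Gamma)]=\partial_s[G(\Gamma)]+\langle E(\Gamma),\partial_u\Gamma\rangle.
$$

Integrating over the rectangle proves the claim. ∎

**Step 1: Normalization.** Assume that $\Delta<\infty$, and put

$$
P=\frac{A-I}{\|A-I\|},\quad Q=\frac{B-I}{\|B-I\|},\quad e=\frac{A(T_A-T)}{\|A-I\|},\quad \tilde e=\frac{B(T_B-T)}{\|B-I\|}.
$$

By Lemma 2.1, the fields $T$, $PT+e$, and $QT+\tilde e$ agree almost everywhere with gradients of locally Lipschitz functions. Also,

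$$
|e|,|\tilde e|\le\epsilon:=\Delta\max\Big\{\frac{\|A\|}{\|A-I\|},\frac{\|B\|}{\|B-I\|}\Big\}.
$$

It suffices to prove that $c\tau\|PQ-QP\|\le660\epsilon$. Convolution preserves these properties and the slope, and it reduces the threshold by an arbitrarily small amount. We may therefore assume that all fields are smooth, with $T=\nabla\phi$.

**Step 2: An approximate version of (5).** Let $H$ and $C$ be the second and third derivatives of $\phi$. Because $PT+e$ is a gradient,

$$
\alpha(x,y):=H(Px,y)-H(x,Py)=\partial_x\langle e,y\rangle-\partial_y\langle e,x\rangle.
$$

Define $\tilde\alpha$ in the same way from $Q$ and $\tilde e$. Fix unit vectors $x,y$. For every $w$,

$$
\begin{aligned}
C(PQx,y,w)-C(Qx,Py,w)&=\partial_w\alpha(Qx,y),\\
C(Qx,Py,w)-C(x,Py,Qw)&=\partial_{Py}\tilde\alpha(x,w),\\
C(x,Py,Qw)-C(Px,y,Qw)&=-\partial_{Qw}\alpha(x,y),\\
C(Px,y,Qw)-C(QPx,y,w)&=-\partial_y\tilde\alpha(Px,w).
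\end{aligned}
$$

The left sides sum to $\partial_wJ$, where $J=H((PQ-QP)x,y)$. Expanding $\tilde\alpha$ and collecting terms gives $\nabla F=Q\nabla G+E$, with

$$
\begin{aligned}
F&=J-\alpha(Qx,y)+\partial_{Py}\langle\tilde e,x\rangle-\partial_y\langle\tilde e,Px\rangle,\\
G&=-\alpha(x,y),\\
E&=\partial_{Py}\partial_x\tilde e-\partial_y\partial_{Px}\tilde e.
\end{aligned}
$$

**Step 3: Averaging in five directions.** Let $(d_1,\dots,d_5)=(x,y,Px,Py,Qx)$. Put $\xi=\sum_iU_id_i$, with $U_i$ independent and uniform on $[-1,1]$. Then $|\xi|\le5$ and $\mathbb E|\xi|\le\sqrt{5/3}<4/3$.

Define $M_tf(z)=\mathbb Ef(z+t\xi)$. Averaging over $U_i$ turns $\partial_{d_i}$ into a difference quotient, so

$$
|M_t\partial_{d_i}f|\le\frac{\sup|f|}t,\qquad |M_t\partial_{d_i}\partial_{d_j}f|\le\frac{\sup|f|}{t^2}\quad(i\ne j).
$$

Hence $|M_t(F-J)|\le4\epsilon/t$, $|M_tG|\le2\epsilon/t$, and $|M_tE|\le2\epsilon/t^2$. Write $J_t=M_tJ$. Applying Lemma A.1 to the averaged functions yields

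$$
|J_t(z)-J_t(0)|\le\frac{20\epsilon}t+\frac{12\epsilon|z|}{t^2}. \tag{6}
$$

**Step 4: Comparing scales.** The averages commute, so $M_{2t}J_t(0)=M_tJ_{2t}(0)$. By (6), this common value is within $52\epsilon/t$ of $J_t(0)$ and within $14\epsilon/t$ of $J_{2t}(0)$. Therefore

$$
|J_t(0)-J_{2t}(0)|\le66\epsilon/t.
$$

For $t<\tau/5$, the threshold gives $J_t(0)=0$. Since $J=\partial_y\langle T,(PQ-QP)x\rangle$, the difference-quotient formula and the slope give

$$
\lim_{t\to\infty}J_t(0)=c\langle y,(PQ-QP)x\rangle.
$$

Summing over the scales $t,2t,4t,\dots$ and letting $t\uparrow\tau/5$ bounds this limit in absolute value by $660\epsilon/\tau$. Taking the supremum over $x$ and $y$ completes the proof. ∎

### A.5 Proof of Theorem 3.4

**Lower bounds in (a) and (b).** Join the cells by the complete graph in (a) and by the $d$-dimensional cube in (b). In both cases, the uniform distribution on an edge is a limit of allowed distributions. The endpoints of every edge are also joined by a path through all $K$ cells. For the cube, this follows from a cyclic Gray code and symmetry.

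Assume that $\Delta<\infty$. For an oriented edge $e$, let $d_e(f)$ be the value of $f$ at its head minus the value at its tail. Choose allowed distributions $q_m$ converging to the uniform distribution on $e$, and set

$$
g_e(f)=\limsup_m d_e(T_{q_m}(f)).
$$

By the definition of $\Delta$,

$$
d_e(T_q(f))\le g_e(f)+\Delta\quad\text{for every allowed }q. \tag{7}
$$

Subdifferentials are monotone, so $\operatorname{Cov}_q(T_q(f')-T_q(f),f'-f)\ge0$. For fixed $f$, the values $T_q(f)$ are bounded in $q$. Letting $q=q_m$ and $m\to\infty$ therefore gives

$$
d_e(f)<d_e(f')\quad\Longrightarrow\quad g_e(f)\le g_e(f'). \tag{8}
$$

Put $\Lambda(t)=\sup\{g_e(f):d_e(f)<t\}$, with the supremum over both $e$ and $f$. Apply (8) with $f'$ equal to $s$ at the head of $e$ and zero elsewhere, where $s<\tau$ is close to $\tau$. This shows that $\Lambda(\tau)\le0$.

We now iterate across scales, in the manner of Hyers (1941). Let $L=K-1$ and suppose that $d_e(f)<Lt$. Choose $s<t$ with $Ls>d_e(f)$. Take a path $e_1,\dots,e_L$ through all cells from the tail of $e$ to its head, and let $f'$ increase by $s$ at each step. Since $d_e=\sum_id_{e_i}$, (7) and (8) give

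$$
g_e(f)\le g_e(f')\le\sum_{i=1}^L\big(g_{e_i}(f')+\Delta\big)\le L(\Lambda(t)+\Delta).
$$

Thus $\Lambda(Lt)\le L(\Lambda(t)+\Delta)$. By induction,

$$
\Lambda(L^j\tau)\le\Delta(L+\dots+L^j)\le\frac{\Delta L^{j+1}}{L-1}.
$$

On the other hand, (7) and the slope of any one rule give $\Lambda(t)\ge ct-o(t)$. Letting $j\to\infty$ yields $c\tau\le\Delta L/(L-1)$, as required.

Now suppose also that $\operatorname{osc}(T_q(f)-cf)\le c\tau$. Let $f$ increase by $s<\tau$ along each edge of a path $e_1,e_2$. For every $q$,

$$
2cs-c\tau\le d_{e_1}(T_q(f))+d_{e_2}(T_q(f)).
$$

Take the upper limit along the sequence chosen for $e_1$, and apply (7) to $e_2$. This gives $2cs-c\tau\le2\Lambda(\tau)+\Delta\le\Delta$. Letting $s\uparrow\tau$ proves that $\Delta\ge c\tau$.

**Upper bounds in (a) and (b).** Let $\Pi_q$ be the projection onto $\{u:\operatorname{osc}(u)\le\tau\}$ in the inner product $\operatorname{Cov}_q$. The support function of this set is $\frac\tau2\mathbb E_q|b-\mathbb E_qb|$. By Moreau's decomposition, penalty (2) gives $T_q(f)=c(f-\Pi_qf)$. This rule has threshold $\tau$ and slope $c$, and it satisfies the extra condition.

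Modulo constants, $\Pi_qf$ minimizes $\mathbb E_q(f-u)^2$ over functions $u$ with values in some interval of length $\tau$. It is therefore obtained by clipping $f$ to such an interval. If $f_a\ge f_{a'}$, the corresponding contrast of $\Pi_qf$ lies in $[0,\tau]$ for every $q$. Hence $\Delta\le c\tau$.

**Upper bound in (c).** The convex function

$$
\phi_q(f)=\frac c4\sum_{a,k}q_aq_k\operatorname{S}_\tau(f_a-f_k)^2
$$

has derivative $\operatorname{Cov}_q(T_q(f),\cdot)$, with $T_q$ as in (3). So $T_q$ is a rule, and it has threshold $\tau$ and slope $c$.

If $f_a\ge f_{a'}$, the fitted contrast equals $c(f_a-f_{a'})$ minus a $q$-average of numbers in $[0,2c\tau]$ that do not depend on $q$. Every allowed $q$ has entries at least $1/(RK)$, so any two are within total variation distance $1-1/R$. This gives $\Delta\le2c\tau(1-1/R)$.

**Lower bound in (c).** Split the levels into three blocks whose sizes differ by at most one. Their shares $\pi_1,\pi_2,\pi_3$ are at least $1/5$. Let $\mathcal F$ be the plane of block-constant functions, modulo constants.

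If $q$ is constant within blocks, block averaging is the $\operatorname{Cov}_q$-orthogonal projection onto $\mathcal F$. Restricting the potential to $\mathcal F$ shows that the block average of $T_q$ is a rule on $\mathcal F$. Averaging does not increase $\operatorname{osc}$, so it preserves threshold and slope and does not increase the bias.

Give $\mathcal F$ the covariance inner product of the uniform distribution. For $\{i,j,k\}=\{1,2,3\}$, let $a_i$ represent the functional $\sqrt{\pi_j\pi_k}\,(f_j-f_k)$. Then

$$
\sum_ia_ia_i^\top=I,\qquad |a_i|^2=1-\pi_i,\qquad |\langle a_1,a_2\rangle|=\sqrt{\pi_1\pi_2}.
$$

Put $\eta=1-1/R$. Multiplying the proportions in block 1, or in block 2, by $R$ and renormalizing gives Gram matrices proportional to

$$
A=I-\eta a_1a_1^\top,\qquad B=I-\eta a_2a_2^\top.
$$

Both have norm one and lie within $\eta$ of $I$. Moreover,

$$
\|AB-BA\|=\eta^2|\langle a_1,a_2\rangle|\sqrt{|a_1|^2|a_2|^2-\langle a_1,a_2\rangle^2}=\eta^2\sqrt{\pi_1\pi_2\pi_3}\ge\frac{\eta^2}7.
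$$

On $\mathcal F$ we have $\operatorname{osc}(f)/\sqrt{10}\le|f|\le\operatorname{osc}(f)/2$. Theorem 3.3 therefore gives

$$
\frac\Delta2\ge\frac{c\tau}{660\sqrt{10}}\cdot\frac\eta7,
$$

which implies $\Delta\ge10^{-4}c\tau\eta$. ∎

### A.6 Proof of Theorem 4.1

We use two classical facts (Achieser, 1956).

- *Bernstein's inequality.* If $u\in\mathcal B_\omega$, then $\|u^{(k)}\|_\infty\le\omega^k\|u\|_\infty$.
- *The Akhiezer–Krein–Favard inequality.* If $f$ and $f^{(k)}$ are bounded, where $k\ge1$, the uniform distance from $f$ to $\mathcal B_\omega$ is attained and is at most $\frac\pi2\omega^{-k}\|f^{(k)}\|_\infty$.

**Bounds on $\omega_\epsilon$.** The second fact with $k=1$ gives $\omega_\epsilon\le\pi c/(2\epsilon)$. For positivity, choose $t>0$ with $r(t)>\epsilon$. If $u\in\mathcal B_\omega$ is within $\epsilon$ of $r$, then

$$
2(r(t)-\epsilon)\le u(t)-u(-t)\le2t\omega(c\tau+\epsilon).
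$$

This bounds $\omega$ away from zero.

**Lower bound in (a).** By the Rao–Blackwell theorem, we may assume that $\hat\beta$ is a function of $Z$. Suppose that it meets the constraint and has variance at most $\bar V$. Let $m(\beta)=\mathbb E_\beta\hat\beta$.

Expanding the Gaussian likelihood ratio in Hermite polynomials gives

$$
m^{(k)}(\beta)=v^{-k/2}\,\mathbb E_\beta\big[\hat\beta\operatorname{He}_k((Z-\beta)/\sqrt v)\big].
$$

Parseval's identity then yields the classical Bhattacharyya series

$$
\operatorname{Var}_\beta\hat\beta=\sum_{k\ge1}\frac{v^k}{k!}\,m^{(k)}(\beta)^2. \tag{9}
$$

The function $c\beta-m(\beta)$ is within $\epsilon$ of $r$. For $k\ge2$, its $k$th derivative is bounded by $(\bar Vk!/v^k)^{1/2}$. Consequently,

$$
\mathcal E(\omega)-\epsilon\le\frac\pi2\Big(\frac{\bar V\,k!}{(v\omega^2)^k}\Big)^{1/2}.
$$

For $0<\omega<\omega_\epsilon$, the left side is a positive constant. Taking $k=\lfloor v\omega^2\rfloor$ and applying Stirling's formula gives $\log\bar V\ge v\omega^2-O(\log v)$.

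**Upper bound in (a).** For $\omega>\omega_\epsilon$, choose $u\in\mathcal B_\omega$ within $\epsilon$ of $r$, and put

$$
\tilde u=\sum_{j\ge0}\frac{(-v/2)^j}{j!}\,u^{(2j)}.
$$

By Bernstein's inequality, the series converges uniformly and $\|\tilde u^{(k)}\|_\infty\le\omega^ke^{v\omega^2/2}\|u\|_\infty$. Taylor expansion is therefore justified, and it gives

$$
\mathbb E_\beta\tilde u(Z)=\sum_{i\ge0}\frac{(v/2)^i}{i!}\,\tilde u^{(2i)}(\beta)=u(\beta).
$$

The estimator $cZ-\tilde u(Z)$ meets the constraint and has variance at most $2c^2v+2e^{v\omega^2}\|u\|_\infty^2$. Letting $v\to\infty$ and then $\omega\to\omega_\epsilon$ in both bounds proves (a).

**Part (b).** Let $\epsilon'>\epsilon$ be the error of the best approximation to $g$ on $[-M,M]$ by polynomials of degree at most $k-1$. Taylor's theorem for $m$ and (9) give

$$
\epsilon'-\epsilon\le M^k\big(\bar V/(k!\,v^k)\big)^{1/2},
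$$

so $\bar V$ is at least a constant times $v^k$. Conversely, an approximating polynomial of degree $k$ has an unbiased polynomial estimator, whose variance is $O(v^k)$ on $[-M,M]$ by (9).

Finally, $r$ is entire, bounded on $\mathbb R$, and nonconstant. Thus $g$ is not a polynomial on any interval, and $k\to\infty$ as $\epsilon\to0$. ∎

### A.7 Proof of Theorem 5.1

The objective is strictly convex and coercive, so its minimizer is unique and continuous in $\mu=(\mu_0,\mu_1)$. A pair $(a,b)$ is optimal exactly when, for some $u\in\partial h_q(b)$,

$$
\mu_0=\psi'(a)-\frac u{1-q},\qquad \mu_1=\psi'(a+b)+\frac uq. \tag{10}
$$

**Necessity.** Let $T$ be the common map. It is continuous, vanishes when $\mu_0=\mu_1$, and is not identically zero. Its range therefore contains a nondegenerate interval.

Fix $q_0$, and take any $b\ne0$ in this range at which $h_{q_0}$ is differentiable. There are uncountably many such $b$, and for each of them $u_0=h_{q_0}'(b)\ne0$.

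The level set $\{T=b\}$ is contained in the curve traced by (10) as $a$ varies, with $q=q_0$ and $u=u_0$. This curve is a smooth graph over $\mu_0$, with slope

$$
s_b(a)=\psi''(a+b)/\psi''(a).
$$

Fix $\mu$ in the level set, and let $(a_q,u_q)$ solve (10) for each $q$. Varying $a$ near $a_q$ with $q$ and $u_q$ fixed traces an arc through $\mu$ inside the same level set. The slopes at $\mu$ must agree, so $s_b(a_q)=s_b(a_{q_0})$.

The number $a_q$ is the unique root of

$$
(1-q)(\psi'(a)-\mu_0)+q(\psi'(a+b)-\mu_1)=0.
$$

The derivative of the left side in $a$ is positive. At $(a_{q_0},q_0)$, its derivative in $q$ is $-u_0/(q_0(1-q_0))\ne0$. By the implicit function theorem, $a_q$ covers a nondegenerate interval. Since $s_b$ is analytic, it is constant.

Thus $(\log\psi'')'$ has period $b$ for uncountably many $b$, and so it is constant. It follows that $\psi''(\theta)=C_0e^{\kappa\theta}$ for some $C_0>0$ and $\kappa\in\mathbb R$. The family is Gaussian if $\kappa=0$ and an affine image of the Poisson family otherwise.

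**Sufficiency.** Affine changes of the response and the natural parameter reduce the problem to $\psi(\theta)=\theta^2/2$ or $\psi(\theta)=e^\theta$. In the first case, $h_q(b)=\lambda q(1-q)|b|$ gives $T_q=\operatorname{S}_\lambda(\mu_1-\mu_0)$.

In the second case, the derivative (4) is increasing and has the sign of $b$, so it defines an allowed penalty. Eliminating $a$ from (10) gives

$$
\mu_1-e^b\mu_0=u\,\frac{1-q+qe^b}{q(1-q)}.
$$

There are three possibilities:

- If $b>0$, then $e^b=\mu_1/(\mu_0+\lambda)$, which requires $\mu_1-\mu_0>\lambda$.
- If $b<0$, then $e^b=(\mu_1+\lambda)/\mu_0$, which requires $\mu_0-\mu_1>\lambda$.
- If $b=0$, then $|\mu_1-\mu_0|\le\lambda$.

These conditions on $\mu$ are mutually exclusive, so they determine $b$ independently of $q$. ∎
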